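# Regression Estimators with Tukey's Biweight are ∃ℝ-Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

For trimmed estimators such as LTS, a subset of the points certifies that the objective can be made small. We ask whether estimators with a smooth bounded loss ρ have short certificates too. For the usual piecewise polynomial losses, with the dimension part of the input, we find a dichotomy governed by the fourth derivative.

If ρ'''' is positive somewhere, as for Tukey's biweight, then comparing the S-scale with a given number is complete for the existential theory of the reals (∃ℝ). It is even ∃ℝ-hard to decide whether the exact, globally optimal M-, S-, CM- or MM-estimate treats a marked point as a gross outlier or fits it almost perfectly. If ρ'''' ≤ 0 on every piece, the comparison reduces nondeterministically to semidefinite feasibility, and for piecewise quadratic losses it is in NP. The two cases also differ unconditionally, in the shapes that the set of estimates can take.

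**Keywords:** Robust regression, S-estimator, CM estimator, existential theory of the reals, semidefinite programming

## 1 Introduction

Bernholt [4] showed that the best-known high-breakdown estimators are NP-hard. He also proposed a design pattern for estimators: a candidate should be a bit string of polynomial length that a polynomial-time black box can check. For LTS or MCD, the statement "the objective can be made at most B" has this form, since a subset of the points proves it.

His list also contains the CM estimator, which replaces trimming by a smooth bounded loss. We ask whether estimators of this kind have such certificates, and how the answer depends on the loss.

**Definition 1.1 (Spline loss)** *A spline loss is an even, bounded, continuously differentiable function ρ that is nondecreasing on [0,∞), with ρ(0) = 0. Finitely many rational knots cut the line into pieces, and on each piece ρ is a polynomial with rational coefficients. We require that 0 is not a knot and that ρ''(0) > 0. The loss is* wild *if ρ'''' > 0 somewhere inside a piece, and* tame *otherwise.*

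Tukey's biweight equals $1-(1-t^2)^3$ on $[-1,1]$. There $\rho''''(t)=360t^2-72$, so it is wild. Every spline loss with a continuous third derivative is wild, since otherwise $\rho'''$ would be monotone and vanish at both ends of the line. Hampel's three-part loss [7] is piecewise quadratic and the lqq loss [9] is piecewise cubic. With rational tuning constants, both are tame.

We prove the following for every fixed spline loss, with the dimension part of the input:

- For wild losses, comparing the S-scale with a given number is ∃ℝ-complete (Theorem 5.4).
- For wild losses, it is ∃ℝ-hard to tell a tiny residual from a huge one under the exact M-, S-, CM- or MM-estimate (Theorem 5.5).
- For wild losses, the set of M-, S- or CM-estimates can project onto any nonempty compact set defined by rational polynomial equations and weak inequalities (Theorem 5.6).
- For tame losses, the comparison reduces nondeterministically to semidefinite feasibility. The M-estimates, and the S-estimates with positive scale, form a finite union of convex sets (Theorem 5.7).

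The earlier lower bounds that we know of stay at the level of NP. They include [4], the inapproximability of Tukey regression [6], and the results for trimmed regression in [17]. Clarkson, Wang and Woodruff [6] use solvers for polynomial systems in their algorithms. Our result shows that an exact algorithm must be as powerful as such a solver. ∃ℝ-completeness is known for training neural networks [1], and Miltzow and Schmiermann [12] classify continuous constraint problems by curvature. In our setting the model is linear, there are no constraints, and the only nonlinearity is one fixed loss.

Section 2 recalls the class ∃ℝ, and Section 3 constructs the data set on which all reductions rest. Section 4 returns to the design pattern. Section 5 proves the four theorems. We use the following notation:

- The data are $n$ rational points $(x_i,y_i)$. The vector $\beta=(\xi,\beta_d)$ consists of slopes and an intercept, and $r_i(\beta)=y_i-x_i^\top\xi-\beta_d$.
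- $\Lambda(\beta,\sigma)=\sum_i\rho(r_i(\beta)/\sigma)$ and $m(\sigma)=\min_\beta\Lambda(\beta,\sigma)$.
- $\varepsilon\in(0,1/2]$ is a fixed rational number, and $T$ is such that $\rho(t)=\rho(\infty)$ for $|t|\ge T$.
- $c$ and $C$ are positive constants that depend only on the fixed parameters and may change from line to line.

For every spline loss, $\rho'$ is Lipschitz and

$$c\min(t^2,1)\le\rho(t)\le Ct^2,\qquad |\rho(t/\sigma)-\rho(t/\sigma')|\le C|\log(\sigma/\sigma')|. \tag{1}$$

The minimum $m(\sigma)$ is attained. Along a minimizing sequence we may assume that the same indices satisfy $|r_i|\le T\sigma$ and that these residuals converge. Some $\beta$ realizes the limit, because the image of an affine map is closed. No other point contributes more than $\rho(\infty)$.

**Definition 1.2 (Estimators)**

- *An M-estimate is a minimizer of $\Lambda(\cdot,1)$.*
- *The S-scale [19] is $\hat\sigma=\inf\{\sigma>0: m(\sigma)\le\varepsilon n\rho(\infty)\}$. If $\hat\sigma>0$, an S-estimate is a minimizer of $\Lambda(\cdot,\hat\sigma)$.*
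- *A CM-estimate [11] minimizes $\log\sigma+\Lambda(\beta,\sigma)/n$ subject to $\Lambda(\beta,\sigma)\le\varepsilon n\rho(\infty)$.*
- *An MM-estimate [22], in its globally optimal version, is a minimizer of $\Lambda(\cdot,\hat\sigma_0)$. Here $\hat\sigma_0$ is the S-scale of a second spline loss $\rho_0$.*

As in [3], we view all four as M-estimates for a data-dependent scale.

## 2 Some notes on ∃ℝ-hardness

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP and lies in PSPACE [5]. A recent preprint places it in the counting hierarchy [15]. To our knowledge it is not known to lie in the polynomial hierarchy. We use two published facts.

**Fact 2.1** *The following* Cube Zero problem *is ∃ℝ-complete: given integer polynomials $p_1,\dots,p_s$ of degree at most two, do they have a common zero in $[-1,1]^h$?*

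Schaefer [20] proves this for the unit ball. Adding a variable and the equation $\sum z_i^2=1$ gives the version for the cube.

**Fact 2.2** *There is an absolute constant $c_*$ such that a NO instance of encoding length $L$ satisfies $\max_l|p_l(z)|\ge 2^{-2^{c_*L}}$ on the whole cube.*

This is the lower bound of Jeronimo, Perrucci and Tsigaridas [8] for nonzero minima, applied to $\sum p_l^2$.

*Semidefinite feasibility* asks whether a rational linear matrix inequality has a real solution. It lies in ∃ℝ, but it is a convex problem and is not known to be even NP-hard.

## 3 A data set with a sphere of solutions

The following data set has constant size and no intercept. Its M-estimates form an exact sphere, and this persists when the scale changes a little.

**Theorem 3.1** *Let ρ be wild. There are a finite list of points $(a_j,t_j)\in\mathbb Q^3\times\mathbb Q$ and a closed interval $J\subseteq[1/2,2]$ with 1 in its interior, such that the following holds. For each $\sigma\in J$, the function*

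$$\Phi_\sigma(v)=\sum_j\rho\big((t_j-a_j^\top v)/\sigma\big)$$

*has a constant value $\theta_\sigma$ on a sphere $\|v\|=R_\sigma$ with $R_\sigma\in[1/2,2]$. For all $v\in\mathbb R^3$,*

$$\Phi_\sigma(v)-\theta_\sigma\ \ge\ 32\rho(\infty)\min\{(\|v\|-R_\sigma)^2,1\}. \tag{2}$$

*Moreover, $R_1=1$ and $\theta_1/\rho(\infty)$ is an integer.*

**Proof.** The difficulty is that (2) is global. A bounded loss lets a distant hyperplane give up some points in order to fit others. We control this in one dimension first.

For a rational $t$ that is not a knot, let $u_t(x)=\rho(t+x)+\rho(t-x)-2\rho(t)$. Let $\mathcal C$ be the set of finite sums of functions $w\,u_t(ax)$ with positive rational $w$ and $a$. Every $f\in\mathcal C$ is even and bounded, has a Lipschitz derivative, and vanishes at 0. Near 0 it is a polynomial with rational coefficients.

Write $Df=f''-f''(0)$ and $\varphi=\rho''$, so that

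$$Du_t(z)=\varphi(t+z)+\varphi(t-z)-2\varphi(t).$$

Inequalities for second derivatives are meant outside a finite set.

**Claim 3.2** *There is a $c_0>0$ such that, for every $\kappa>0$, some $f_1\in\mathcal C$ satisfies $Df_1(x)\ge-\kappa x^2$ for all $x$, and $Df_1(x)\ge c_0$ for $|x|\ge2$.*

**Proof.** Let $\mu=\inf\varphi$. It is negative, because $\rho'$ is positive somewhere and vanishes for large arguments. Let $t^*$ be the largest point at which a one-sided limit of $\varphi$ equals $\mu$. For every $\zeta>0$, the function $\varphi$ is then bounded away from $\mu$ on $[t^*+\zeta,\infty)$. For small $z>0$ we have $\varphi(t^*+z)=\mu+Q(z)$, where the polynomial $Q$ is positive for these $z$.

Below, $\eta>0$ is small and chosen so that $t$ is rational, and $\tilde\eta$ is a rational number in $[\eta,2\eta]$. Since $Du_t$ is even, we consider only $z\ge0$.

*Case 1: $Q(0)>0$.* Then the left limit of $\varphi$ at $t^*$ is $\mu$, and $\varphi\ge\mu+2c_0$ on $(t^*,\infty)$ for some $c_0>0$. Take $t=t^*-\eta$.

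- For $z<\eta$, both $t\pm z$ lie in one piece, so $Du_t(z)\ge-Cz^2$.
- For $z>\eta$, we have $Du_t(z)\ge2\mu+2c_0-2\varphi(t)\ge c_0$.

Hence $f_1(x)=\tilde\eta^{-2}u_t(\tilde\eta x)$ works for small $\eta$.

*Case 2: $Q(z)=az^j+O(z^{j+1})$ with $a>0$ and $j\ge1$.* Take $t=t^*+\eta$.

- For $z<\eta$, we have $Du_t(z)=Q(\eta+z)+Q(\eta-z)-2Q(\eta)\ge-C\eta^{j-1}z^2$. This holds because $Q''\ge-C\eta^{j-1}$ on $[0,2\eta]$.
- For $z\ge\eta$, we use $\varphi(t-z)\ge\mu$ and $\varphi(t+z)\ge\mu+Q(2\eta)$. The second bound holds because $Q$ increases near 0 and $\varphi$ stays away from $\mu$ further to the right. Thus $Du_t(z)\ge Q(2\eta)-2Q(\eta)\ge-C\eta^{j+1}\ge-C\eta^{j-1}z^2$.
- For $z\ge2\eta$, the same argument gives $Du_t(z)\ge Q(3\eta)-2Q(\eta)\ge a\eta^j/2$.

So $f_1(x)=\tilde\eta^{-j-2}u_t(\tilde\eta x)$ satisfies $Df_1(x)\ge-C\eta x^2$ everywhere, and $Df_1(x)\ge a2^{-j-1}$ for $|x|\ge2$. □

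**Claim 3.3** *There are $f,g\in\mathcal C$ and $A,\alpha>0$ such that $f(x)=-Ax^2+O(x^4)$ and $g(x)=\alpha x^4+O(x^6)$ near 0, and $g(x)\ge c\min(x^4,1)$ for all $x$.*

**Proof.** This is the only place where we use that ρ is wild. Choose a rational $t$ inside a piece with $\rho''''(t)>0$, and let $f_2(x)=w\,u_t(ax)$. Take first $a$ and then $w$ small. Then $|Df_2|\le c_0/2$ everywhere, and $Df_2(x)\ge2\kappa x^2$ on $[-2,2]$ for some $\kappa>0$.

Take $f_1$ from Claim 3.2 for this $\kappa$, and let $f=f_1+f_2$. Then $Df(x)\ge c\min(x^2,1)$. Put $A=-f''(0)/2$. Integrating twice gives

$$f(x)\ge-Ax^2+c\min(x^4,x^2).$$

Since $f$ is bounded, $A>0$.

For a small rational $\delta>0$, let

$$g(x)=f(x)+\frac{2A}{\rho''(0)\,\delta^2}\,\rho(\delta x).$$

We have $g\in\mathcal C$ because $u_0=2\rho$, and $g''(0)=0$. The bound $\rho(s)\ge\rho''(0)s^2/2-Cs^4$ holds for all $s$, so

$$g(x)\ge c\min(x^4,x^2)-C\delta^2x^4 .$$

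For $|x|\le\delta^{-1/2}$, the right side is at least $\frac c2\min(x^4,x^2)$. For $|x|\ge\delta^{-1/2}$, the second summand of $g$ is at least $c/\delta$ while $f$ is bounded, so $g(x)\ge1$. The lower bound near 0 forces $\alpha>0$. □

We now pass to three dimensions with a rational form of Hilbert's identity for sums of even powers (see [18]). Let $k$ bound the degrees of the pieces.

The vector of the first $k$ standard normal moments is rational. It lies in the interior of the convex hull of the curve $(x,\dots,x^k)$, since no nonzero nonnegative polynomial has normal expectation zero. Hence some distribution on finitely many rational numbers, with rational weights, has these moments.

Let $a\in\mathbb Q^3$ have independent coordinates with this distribution. For a polynomial $p$ of degree at most $k$, the expectation $\mathbb E\,p(a^\top v)$ is the same as for a standard normal vector. In particular it is a polynomial in $s=\|v\|^2$.

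Choose $r_0>0$ so small that, for $\|v\|\le r_0$, every argument of ρ in $f(a^\top v)$ and $g(a^\top v)$ stays in the interior of one piece. On this ball,

$$\mathbb E f(a^\top v)=F(s)=-As+O(s^2),\qquad \mathbb E g(a^\top v)=G(s)=3\alpha s^2+O(s^3),$$

where $F$ and $G$ are rational polynomials. Shrink $r_0$ so that $G''\ge2\alpha$ on $[0,r_0^2]$.

Since $\mathbb E(a^\top v)^2=\|v\|^2$, some atom of $a$ has $|a^\top v|\ge\|v\|$. Therefore $\mathbb E g(a^\top v)\ge c_1$ for all $\|v\|\ge r_0$, with a constant $c_1>0$.

For a small rational $r\le r_0/3$, put $\lambda=-G'(r^2)/F'(r^2)$. This number is rational and positive, and it tends to 0 with $r$. Define

$$\Psi(v)=\mathbb E\big[g(a^\top v)+\lambda f(a^\top v)\big].$$

For small $r$, this function has the following properties:

- On the ball, $\Psi=(G+\lambda F)(s)$. This polynomial has second derivative at least $\alpha$ on $[0,r_0^2]$ and is stationary at $s=r^2$. Its minimum there is at most $\Psi(0)=0$.
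- Outside the ball, $\Psi\ge c_1/2$.

Up to an additive constant, $\Psi(rv)$ is a positive rational combination of terms $\rho(t_j-a_j^\top v)$. We clear denominators and read the weights as multiplicities. This gives a list of points for which (2) holds at $\sigma=1$, with $R_1=1$ and some positive constant in place of $32\rho(\infty)$.

For σ near 1 and $\|v\|\le r_0/r$, the arguments still stay inside their pieces. There $\Phi_\sigma$ is again a polynomial in $\|v\|^2$, and its coefficients depend continuously on σ. It therefore remains uniformly convex in $\|v\|^2$, with its minimum at some $R_\sigma^2$ near 1. Outside this ball, $\Phi_\sigma$ exceeds that minimum by a constant, because $\Phi_\sigma\to\Phi_1$ uniformly by (1).

Finally, we repeat the list a fixed number of times. This yields the constant in (2) and makes $\theta_1/\rho(\infty)$ an integer. □

## 4 Consequences for the design of robust estimators

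For LMS, LQS, LTS, LTA and MCD, each subset has a rational objective value of polynomial length that is computable in polynomial time. A SAT oracle therefore finds an optimal subset by binary search. Theorems 5.4 and 5.5 place wild losses in a different position.

**Corollary 4.1** *Let ρ be wild.*

1. *If the statement "the S-scale is at most 1" has certificates of polynomial length that can be checked in polynomial time, then ∃ℝ = NP.*
2. *Suppose that a polynomial-time algorithm with a SAT oracle computes the residuals of an M-, S-, CM- or MM-estimate up to a fixed multiple of the scale, whenever the scale is positive. Then $\exists\mathbb R\subseteq \mathrm P^{\mathrm{NP}}$.*

So, unless that inclusion holds, an exact solver for LTS or MCD would not give us a biweight estimate. For Hampel's loss, in contrast, the certificates in part 1 exist by Theorem 5.7.

These results have limits. They concern the estimates as defined, that is, exact minimizers. In Theorem 5.5, the competing hyperplanes can have objective values that differ by a doubly exponentially small amount. Nothing follows for a method that only promises a nearly optimal objective value.

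Like the data sets in [4], ours are not in general position. We also leave open whether the tame case is in NP for pieces of degree three or more.

## 5 ∃ℝ-hardness of robust estimators

**Definition 5.1 (Fit problem and S-scale problem)** *The Fit problem asks, for a data set and a rational $B$, whether $m(1)\le B$. The S-scale problem asks whether $\hat\sigma$ is at most a given positive rational number.*

The function $m$ is nonincreasing, and it is continuous by (1). After rescaling the responses, the S-scale problem is therefore the Fit problem with $B=\varepsilon n\rho(\infty)$. Both problems lie in ∃ℝ.

### 5.1 Quadratic equations as data

Let ρ be wild, and let $p_1,\dots,p_s$ be a Cube Zero instance in $z_1,\dots,z_h$. Let $H\ge1$ bound the sum of the absolute coefficients of each $p_l$. We build a list of points without intercept. Its slope vector ξ has these coordinates:

- $z_1,\dots,z_h$ represent the unknowns.
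- $z_0$ serves as the unit of length.
- $q_{ij}$, for $1\le i\le j\le h$, represents $((z_i+z_j)/2)^2$.
- $w_{ij}$ is an auxiliary coordinate for $q_{ij}$.

We take one copy of the list from Theorem 3.1 for each of the following vectors $v$, which are linear in ξ:

$$(z_0,0,0),\qquad\Big(\frac{z_i+z_j}2,\ \frac{z_0-q_{ij}}2,\ w_{ij}\Big),\qquad\Big(\frac{z_0+q_{ij}}2,\ w_{ij},\ 0\Big). \tag{3}$$

Let $N$ be the number of copies.

In each $p_l$, replace $z_iz_j$ by $2q_{ij}-(q_{ii}+q_{jj})/2$, and multiply the constant term by $z_0$. This gives a linear form $\bar p_l(\xi)$. We add one point with residual $\bar p_l(\xi)$ for each $l$.

Let $\Delta_\sigma(\xi)$ be the total loss of the list at scale σ, minus $N\theta_\sigma$. By (2), it is a sum of nonnegative terms.

**Lemma 5.2** *Let $\sigma\in J$.*

1. *For every $z^*\in[-1,1]^h$, there is a ξ with $(z_0,z_1,\dots,z_h)=R_\sigma(1,z^*)$ and $\Delta_\sigma(\xi)\le C\sum_lp_l(z^*)^2$.*
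2. *If $\Delta=\Delta_\sigma(\xi)\le c$, then $\big||z_0|-R_\sigma\big|\le C\sqrt\Delta$. Moreover, there is a $z^*\in[-1,1]^h$ with $|z^*_i-z_i/z_0|\le C\sqrt\Delta$ for all $i$ and $|p_l(z^*)|\le CH\sqrt\Delta$ for all $l$.*

**Proof.** For part 1, put

$$z_0=1,\qquad z_i=z_i^*,\qquad q_{ij}=\Big(\frac{z_i+z_j}2\Big)^2,\qquad w_{ij}=\sqrt{1-\Big(\frac{1+q_{ij}}2\Big)^2}.$$

All vectors in (3) then have length 1. After multiplying ξ by $R_\sigma$, they lie on the optimal sphere and $\bar p_l=R_\sigma p_l(z^*)$. Now apply (1).

For part 2, inequalities (1) and (2) show that every vector in (3) has length $R_\sigma+O(\sqrt\Delta)$ and that $|\bar p_l|=O(\sqrt\Delta)$. Divide ξ by $z_0$. All squared lengths become $1+O(\sqrt\Delta)$.

Subtracting the squared lengths of the two vectors for the pair $(i,j)$ gives

$$q_{ij}=\Big(\frac{z_i+z_j}2\Big)^2+O(\sqrt\Delta).$$

The last vector in (3) gives $q_{ii}\le1+O(\sqrt\Delta)$. Hence $|z_i|\le1+O(\sqrt\Delta)$ and $p_l(z)=O(H\sqrt\Delta)$. Let $z^*$ be the nearest point of the cube. □

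### 5.2 The intercept and the scale

The next lemma transfers any list without intercept to the estimators of Definition 1.2.

**Lemma 5.3** *Fix spline losses ρ and $\rho_0$, and a closed interval $J\subseteq[1/2,2]$ with 1 in its interior. Let $G$ be a nonempty list of points without intercept, and let $m_G(\sigma)$ be its minimal $\rho_0$-loss at scale σ. Let $\theta\in[0,|G|\rho_0(\infty)]$ be an integer multiple of $\rho_0(\infty)$. In polynomial time we can construct a data set with intercept that contains $G$ and has these properties:*

1. *For $\sigma\in J$ and for either loss, the minimizers of $\Lambda(\cdot,\sigma)$ are exactly the vectors $(\xi,0)$ in which ξ minimizes the loss of $G$ at scale σ.*
2. *For $\rho_0$, the S-scale $\hat\sigma$ lies in $J$, and the CM-estimates are the S-estimates, with the same scale.*
3. *$\hat\sigma-1$ has the same sign as $m_G(1)-\theta$.*

**Proof.** Fix a rational $t_0>0$ with $\rho_0'>0$ on $(0,2t_0]$, and an integer $\sigma_{\max}\ge2e^{\rho_0(\infty)}$. Take an integer $T$ that is valid for both losses. The data set consists of:

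- the points $(x,y)$ and $(-x,-y)$ for each $(x,y)\in G$;
- $P$ copies each of $(0,t_0)$ and $(0,-t_0)$;
- the points $(0,\ 2j\sigma_{\max}(T+1))$ for $j=1,\dots,F$;
- $Z$ copies of $(0,0)$.

We set $P=C_1|G|$ and $n=C_2|G|$, and define $F$ and $Z$ by

$$F=\varepsilon n-\frac{2\theta+2P\rho_0(t_0)}{\rho_0(\infty)},\qquad Z=n-2|G|-2P-F.$$

We choose first $C_1$ and then $C_2$ large, and divisible enough to make $F$ an integer. Then $F\ge0$ and $Z\ge n/4$.

Let $\sigma\le\sigma_{\max}$. Move the intercept from 0 to $\beta_d$, and put $\omega=\min(\beta_d^2/\sigma^2,1)$. For either loss, the contributions change as follows:

- A mirrored pair changes from $2\rho(t)$ to $\rho(t+\beta_d/\sigma)+\rho(t-\beta_d/\sigma)$. This is a decrease of at most $C\omega$.
- The $F$ distant points together decrease by at most $\rho(\infty)\omega$. Indeed, all of them contribute $\rho(\infty)$ if $|\beta_d|\le\sigma$, and at most one of them ever contributes less.
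- The points at the origin increase by at least $cZ\omega$.

For large $C_2$, the increase dominates. So every minimizer has $\beta_d=0$, which proves part 1.

For the loss $\rho_0$ and $\sigma\le\sigma_{\max}$, we obtain

$$m(\sigma)-\varepsilon n\rho_0(\infty)=2\big(m_G(\sigma)-\theta\big)+2P\big(\rho_0(t_0/\sigma)-\rho_0(t_0)\big). \tag{4}$$

The first term is nonincreasing in σ and is $O(|G|)$. The second term is strictly decreasing on $J$. For large $C_1$, expression (4) is thus positive at the left end of $J$ and negative at the right end. Its unique zero in $J$ is $\hat\sigma$. Evaluating (4) at $\sigma=1$ gives part 3.

The CM estimator minimizes $\log\sigma+m(\sigma)/n$ over $\sigma\ge\hat\sigma$. For $\hat\sigma<\sigma\le\sigma_{\max}$, (1) and (4) give

$$m(\hat\sigma)-m(\sigma)\le C(|G|+P)\log(\sigma/\hat\sigma)<n\log(\sigma/\hat\sigma).$$

For $\sigma>\sigma_{\max}$, we have $\log(\sigma/\hat\sigma)>\rho_0(\infty)\ge m(\hat\sigma)/n$. So $\hat\sigma$ is the only optimal scale. □

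### 5.3 M-, S-, CM- and MM-estimators with a wild loss

**Theorem 5.4** *For every wild loss and every fixed rational $\varepsilon\in(0,1/2]$, the S-scale problem and the Fit problem are ∃ℝ-complete.*

**Proof.** Let $G$ be the list from Section 5.1. By Lemma 5.2, we have $\Delta_1(\xi)=0$ for some ξ if and only if the polynomials have a common zero in the cube. Apply Lemma 5.3 with $\rho_0=\rho$ and $\theta=N\theta_1$. Then $\hat\sigma\le1$ if and only if such a zero exists. □

The next theorem concerns the estimate itself. Its proof uses repeated squaring, a standard device for ∃ℝ [21], to create a competing hyperplane that is only just imperfect.

**Theorem 5.5** *Fix a wild loss ρ, a rational $\varepsilon\in(0,1/2]$ and a number $K\ge1$. For the MM estimator, also fix any spline loss $\rho_0$. For each of the four estimators, there is a polynomial-time map from Cube Zero instances to data sets with a marked point. The estimator's scale lies in $[1/2,2]$, and the following holds:*

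- *For a YES instance, every estimate gives the marked point a residual of absolute value at least $K$.*
- *For a NO instance, every estimate gives it a residual of absolute value at most $1/K$.*

**Proof.** Let the instance have length $L$. Put $\ell=C'L$ for a large integer constant $C'$, and $\tau=2^{-2^\ell}$.

Introduce a new variable $b$, and use it to make each $p_l$ homogeneous of degree two. Setting $b=1$ recovers $p_l$, while $b=0$, $z=0$ satisfies all homogenized equations. Add variables $e_0,\dots,e_\ell$ and the equations

$$2e_0=1-b,\qquad e_{i+1}=e_i^2\quad(0\le i<\ell),\qquad e_\ell=0.$$

For $b=1$, these equations are solved by $e=0$. For $b=0$ they have no solution, but $e_i=2^{-2^i}$ violates only the last one, and only by τ.

Encode the enlarged system as in Section 5.1. From now on, $b$ denotes the corresponding coordinate of ξ. Add two points with residuals $K'b$ and $K'(z_0-b)$, where $K'\ge\max(2K,16T)$ is a fixed integer. Mark the first of them.

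Fix $\sigma\in J$. Let $\Delta'$ be $\Delta_\sigma$ plus the loss of the two new points, minus $\rho(\infty)$. If $|z_0|<1/4$, then (2) gives $\Delta_\sigma\ge2\rho(\infty)$, so $\Delta'\ge\rho(\infty)$. Otherwise, at least one of the two new points contributes $\rho(\infty)$, and

$$\Delta'=\Delta_\sigma+\rho\big(K'\min(|b|,|z_0-b|)/\sigma\big). \tag{5}$$

*YES instance.* By Lemma 5.2(1), the minimum of $\Delta'$ is 0. By (5), every minimizer has $\Delta_\sigma=0$ and $b\in\{0,z_0\}$. By Lemma 5.2(2), it yields an exact solution of the enlarged system, which excludes $b=0$. The marked residual therefore has absolute value $K'R_\sigma\ge K$.

*NO instance.* The near-solution with $b=0$ and Lemma 5.2(1) show that $\min\Delta'\le C\tau^2$. By (5) and (1), every minimizer has

$$\Delta_\sigma\le C\tau^2\qquad\text{and}\qquad\min(|b|,|z_0-b|)\le C\tau .$$

Suppose that $|z_0-b|\le C\tau$. Then Lemma 5.2(2) gives a point of the cube at which all original polynomials are at most $2^{O(L)}\tau$ in absolute value. For large $C'$, this contradicts Fact 2.2. Hence $|b|\le C\tau$, and the marked residual is at most $1/K$ in absolute value.

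Both conclusions hold for every $\sigma\in J$. Apply Lemma 5.3 with $\theta=0$, taking $\rho_0=\rho$ except for the MM estimator. Each estimate then has intercept 0 and minimizes $\Delta'$ for some scale in $J$. □

The same construction gives an unconditional statement in the spirit of Mnëv's universality theorem [13].

**Theorem 5.6** *Let ρ be wild. Let $A\subseteq\mathbb R^j$ be nonempty, compact, and defined by a finite system of rational polynomial equations and weak inequalities. Then there is a data set on which the M-, S- and CM-estimates coincide, and their projection to the first $j$ coordinates is exactly $A$.*

**Proof.** Turn each inequality into an equation with a squared slack variable, and introduce variables for intermediate products. This gives a quadratic system whose solution set is bounded and projects onto $A$. Divide all variables by an integer $W$ large enough to put the solutions into the cube, and clear denominators.

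Encode this system as in Section 5.1, and add a point with residual $1-z_0$. At scale 1, the minimal loss is $N\theta_1$. By Lemma 5.2, the minimizers have $z_0=1$, and their coordinates $(z_1,\dots,z_h)$ run through all solutions.

Divide the first $j$ explanatory variables by $W$, which multiplies their slopes by $W$. Then apply Lemma 5.3 with $\rho_0=\rho$ and $\theta=N\theta_1$. This gives $\hat\sigma=1$. □

In particular, every real algebraic number is the first slope of all biweight S-estimates of some rational data set.

### 5.4 Estimators with a tame loss

Ahmadi and Zhang [2] showed that the local minima of a cubic polynomial form a convex set and are tied to semidefinite programming. We extend this phenomenon to tame losses of any degree. The proof uses Jensen's inequality for moment relaxations, in the manner of Lasserre [10] and Nie [14].

**Theorem 5.7** *Let ρ be tame.*

1. *For every $\sigma>0$, the minimizers of $\Lambda(\cdot,\sigma)$ form a finite union of convex sets.*
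2. *The Fit problem, and hence the S-scale problem, has a nondeterministic polynomial-time reduction to semidefinite feasibility.*
3. *If all pieces have degree at most two, both problems are in NP.*

**Proof.** By rescaling we may take $\sigma=1$. A *pattern* assigns to each residual either a knot or an open piece. The vectors β with a given pattern form a convex *cell*. The cell is relatively open in the affine space $U$ on which the residuals assigned to knots have those values.

For each $i$, choose a closed piece $I_i$ containing the assigned knot or open piece. Let $P_i$ be the polynomial of ρ on $I_i$. Use rational affine coordinates γ on $U$, and let $g_i$ be the gradient of $r_i$ in these coordinates. Put

$$f(\gamma)=\sum_iP_i(r_i),\qquad \mathcal H(\gamma)=\nabla^2f(\gamma)=\sum_iP_i''(r_i)\,g_ig_i^\top .$$

Then $f=\Lambda(\cdot,1)$ wherever all $r_i\in I_i$. At a minimizer in the cell, $\mathcal H\succeq0$. Tameness means that $P_i''$ is concave on $I_i$.

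*Part 1.* Take two minimizers in one cell. By concavity of the $P_i''$, we have $\mathcal H\succeq0$ on the segment between them. So $f$ is convex on this segment, and all its points are minimizers.

*Part 2.* Guess a pattern, and reject if $U$ is empty. Let $k\ge2$ be an even bound on the degrees. We ask for a linear functional $E$ on the polynomials in γ of degree at most $k$ that satisfies:

- (a) $E[1]=1$, and $E[q^2]\ge0$ for all affine functions $q$;
- (b) $E[p(r_i)]\ge0$ for every $i$ and every univariate $p$ of degree at most $k$ that is nonnegative on $I_i$;
- (c) $E[q^\top\mathcal Hq]\ge0$ for all vectors $q$ of affine functions;
- (d) $E[f]\le B$.

This is a semidefinite system of polynomial size. For (b), we use the classical representation $p=s_0+ws_1$ (see [16]). Here $s_0$ and $s_1$ are sums of squares, both summands have degree at most $k$, and $w$ is the product of the linear constraints that define $I_i$.

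If $m(1)\le B$, guess the pattern of a minimizer and let $E$ be evaluation at that minimizer. This satisfies (a)–(d).

Conversely, let $E$ be feasible. Put $\bar\gamma=E[\gamma]$ and $\bar r_i=r_i(\bar\gamma)$. By (b), $\bar r_i\in I_i$. Taylor's formula with integral remainder and the concavity of $P_i''$ give, for all $r\in I_i$,

$$P_i(r)\ge P_i(\bar r_i)+P_i'(\bar r_i)(r-\bar r_i)+(r-\bar r_i)^2\Big(\frac{P_i''(\bar r_i)}3+\frac{P_i''(r)}6\Big).$$

Both sides have degree at most $k$ in $r$. Apply (b), sum over $i$, and write $\zeta=\gamma-\bar\gamma$. The linear terms vanish, and we obtain

$$E[f]\ \ge\ f(\bar\gamma)+\tfrac13E\big[\zeta^\top\mathcal H(\bar\gamma)\zeta\big]+\tfrac16E\big[\zeta^\top\mathcal H(\gamma)\zeta\big].$$

The last term is nonnegative by (c).

For the middle term, note that $P_i''$ lies below its tangent at $\bar r_i$. So (b) gives $P_i''(\bar r_i)\ge E[P_i''(r_i)]$. Hence $\mathcal H(\bar\gamma)\succeq E[\mathcal H]$, and $E[\mathcal H]\succeq0$ by (c) with constant $q$. By (a), $E[\zeta\zeta^\top]\succeq0$, so the middle term is nonnegative too.

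Thus the hyperplane with coordinates $\bar\gamma$ has loss $f(\bar\gamma)\le B$.

*Part 3.* A minimizer is a stationary point of the continuously differentiable function $\Lambda(\cdot,1)$. Here $\rho'$ is piecewise linear, so the stationary points with all $r_i\in I_i$ form a rational polyhedron. The loss is constant on this polyhedron, because the gradient vanishes along every segment in it. A nonempty rational polyhedron contains a point of polynomial encoding length, and that point is the certificate. □

A circle is not the projection of a finite union of convex sets. Theorems 5.6 and 5.7 therefore give an exact characterization: the M-estimates of some data set project onto a circle if and only if the fourth derivative of the spline loss is positive somewhere.
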